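# Trading Flexibility Between Convex Electricity Markets: Convergence at the Optimal Order 1/k Without Changing the Market Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazaei, Eksin, Khatami and Garcia proposed a mechanism in which market operators repeatedly clear their own markets against the prices and angles of their neighbors. Their main theorem asserts convergence to a Nash equilibrium. We give a three-area quadratic example in which their iteration fails to converge from almost every starting point near the equilibrium, for every admissible step-size rule. We then construct a mechanism that keeps their clearing problem and uses at most one clearing per area and one exchange between neighbors per iteration. A clearing that has no solution must return the usual certificate of that fact. The mechanism converges to an efficient Nash equilibrium on every feasible instance of their chance-constrained model with convex costs and day-ahead flows within limits. It also converges for jointly convex black-box markets under two solvability conditions. If each area has at most $m$ tie-lines, then after a polylogarithmic warm-up the tie-line mismatch, the cost error and the gain from deviating are $O(m\log(2m)/k)$ after $k$ iterations, up to factors set by the initial distance, the number of areas and the prices. Convergence is geometric for piecewise linear-quadratic costs. Neither smoothness nor strict convexity is needed. In the worst case over networks, no deterministic neighbor-to-neighbor mechanism improves the order $1/k$ for both mismatch and cost.

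**Index Terms.** Market coupling, flexibility trading, decentralized optimization, cutting planes.

## I. Introduction

Coupled electricity markets can share the cost of balancing uncertain demand. Their operators, however, own separate clearing engines, which are fixed by regulation and hold private data. It is therefore desirable to couple markets by changing only the prices and angles that are fed to those engines.

Khazaei *et al.* [1] propose such a mechanism. Each area clears against its neighbors' terms of trade and moves its own terms a small step toward the result. Their Theorem 1 asserts convergence to a Nash equilibrium for strictly convex costs, without a rate. Its proof establishes that iterates a fixed number of steps apart become close, which does not make the sequence Cauchy. We show that the statement itself fails, and that a stronger one holds under a different rule for choosing the terms.

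### A. Literature Review

Clearing against fixed neighboring angles and prices goes back to optimality condition decomposition [2], [3], whose convergence theory is local and requires weak coupling.

Douglas–Rachford splitting [4] and ADMM, applied to power flow in [5], converge on general convex problems. They have an ergodic $O(1/k)$ rate [6] and a geometric rate on piecewise linear-quadratic problems [7]. They require each area to solve a different problem, which contains a quadratic penalty. Relative-error versions [8], [9] allow this problem to be solved approximately, but leave the inner solver unspecified.

Maggiar, Dicker and Mahoney [10] are closest in aim. They coordinate agents whose price or gradient interfaces cannot be modified. Their $O(1/k)$ rate needs strong convexity of price-responsive agents and smoothness of gradient agents, and their geometric rate needs both properties of all agents. Markets with generator and line limits generally lack this regularity. Without it, decentralized subgradient methods reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ communications but $O(1/\varepsilon^2)$ local queries [11], [12].

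Critical region projection [13] and the cutting-plane method of Dong *et al.* [14] reach high accuracy quickly, but they solve a master problem in the variables of all areas. The query count in [14] is logarithmic in $1/\varepsilon$ and nearly linear in the total dimension. In our mechanism an area handles only the variables of its own tie-lines.

### B. Scope and Contributions

Theorem 1 gives convergence to a Nash equilibrium under Assumption 1 below, with rate $O(1/k)$ in general and a geometric rate in the piecewise linear-quadratic case. Here $k$ counts runs of the unmodified clearing problem. Thus the rates of ADMM are obtained without its penalized subproblem and without the regularity required in [10]. Theorem 2 proves efficiency, including for black-box markets. Theorem 3 shows that the order $1/k$ is optimal in the worst case over networks. Proposition 1 is the counterexample.

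Our outer loop is an inexact Douglas–Rachford method in the manner of [8], [9], analyzed with ideas from [15], [16]. Restarting a cutting-plane method in every round would cost a number of clearings that grows with the accuracy. The main technical step is to show that, after a warm-up, $O(m\log(2m))$ clearings suffice in *every* round, whatever the accuracy and the market data. An average bound would not be enough, because neighbors wait for each other.

That step uses several known tools: partial inverses [17], aggregation of stored answers [18], [19], inscribed ellipsoids [20], and shallow cuts [21]. Inner and outer approximations are also maintained together in [14].

## II. A Market Mechanism for Trading Flexibility in Intraday Markets

### A. Chance-constrained Market Clearing

There are $A\ge2$ areas. Area $a$ has a set $\mathcal T_a$ of $m_a\ge1$ tie-lines, and $m=\max_a m_a$. Tie-line $e$ has reactance $x_e>0$ and capacity $T_e^{\max}$. Write $T_{a,e}$ for the export of $a$ on $e$, $a'$ for the area at the far end, and $\phi_{a,e}$ for the far-end angle. The day-ahead flows satisfy $|T^{\rm DA}_{a,e}|\le T_e^{\max}$ throughout, and $\Delta T=T-T^{\rm DA}$.

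Given angles $\phi_a$, neighbors' prices $\delta_{a',e}$ and capacity prices $\mu_e$, the clearing problem of [1] is

$$\min_{P_a,\theta_a,T_a}\ C_a(P_a)+\sum_{e\in\mathcal T_a}\Big(-\delta_{a',e}\Delta T_{a,e}+\frac{\mu_e}{2}|\Delta T_{a,e}|\Big)\tag{1}$$

subject to

$$\mathbf M_aP_a-\mathbf B_a\theta_a-\mathbf R_aT_a\ge D_a,\qquad \mathbf 1^\top P_a-\mathbf 1^\top T_a\ge \bar D_a,\tag{2}$$

$$T_{a,e}=(\theta_{a,i(e)}-\phi_{a,e})/x_e\qquad(e\in\mathcal T_a).\tag{3}$$

There are also finite generation, ramping and internal line limits, and the slack condition $\theta_{1,1}=0$. The function $C_a$ is the total generation cost, $\mathbf M_a$ and $\mathbf R_a$ assign generators and tie-lines to buses, $\mathbf B_a$ is the internal admittance matrix, and $i(e)$ is the near-end bus. The vector $D_a$ is the nodal forecast. The second inequality in (2) is the chance constraint, with $\bar D_a$ the required quantile of total net demand, assumed finite.

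Let $F_a(u_a)$ be the least generation cost compatible with $u_a=(T_a,\phi_a)$, and $+\infty$ if there is no feasible dispatch. Put $F(u)=\sum_aF_a(u_a)$.

### B. Intraday Market Coupling Game

Let $V_a(T_a)$ be the objective (1) with $C_a(P_a)$ replaced by $F_a(T_a,\phi_a)$. The total gain available from unilateral deviations is

$$\operatorname{gap}(u,\delta,\mu)=\sum_a\Big(V_a(T_a)-\inf_{T'}V_a(T')\Big).$$

**Definition 1** (following [1]). The pair $(u,\delta)$ is a *Nash equilibrium with capacity prices $\mu$* if the gap is zero and every $\phi_{a,e}$ equals the neighbor's own boundary angle $\phi_{a',e}+x_eT_{a',e}$.

Agreement on a tie-line $e$ between $a$ and $b$, together with its capacity limit, means that $(T_{a,e},\phi_{a,e},T_{b,e},\phi_{b,e})$ lies in

$$X_e=\{(T,\ \phi,\ -T,\ \phi+x_eT):\ |T|\le T_e^{\max},\ \phi\in\mathbb R\}.$$

Let $X=\prod_eX_e$, with normal cone $N_X$ and Euclidean projection $\Pi_X$. Units are fixed arbitrarily. An *optimal pair* is a pair $(u^\star,s^\star)$ with

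$$s^\star\in\partial F(u^\star),\qquad -s^\star\in N_X(u^\star).\tag{4}$$

### C. Black-box Model for Market Clearing

A *quote* to area $a$ is a vector $y=(p,\phi)\in\mathbb R^{2m_a}$. *Clearing* at $y$ means minimizing $F_a(T,\phi)-\langle p,T\rangle$ over $T$. This is (1) with $\delta_{a'}=p$ and $\mu=0$. A *response* is a vector $g=(T,\sigma)$ with

$$(p,\sigma)\in\partial F_a(T,\phi).$$

In (1)–(3), $x_e\sigma_e$ is the multiplier of (3). The area's marginal price on $e$, which is its nodal price plus its reliability price, is $p_e-x_e\sigma_e$. A response therefore carries exactly the flows, boundary angles and prices reported in [1].

If there is no response, the clearing returns a *ray* $\nu\ne0$ of one of two kinds:

- $\nu=(0,d)$, where $\langle d,\phi'-\phi\rangle\le0$ for all $(T',\phi')\in\operatorname{dom}F_a$;
- $\nu=(d,0)$, where $F_a(T'+\alpha d,\phi')\le F_a(T',\phi')+\alpha\langle p,d\rangle$ for all $T',\phi'$ and $\alpha\ge0$.

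These include the usual certificates of infeasibility and unboundedness. When several answers are valid, any one may be returned. The mechanism has no other access to $F_a$, which need not come from (1)–(3).

**Assumption 1.**

1. Each $F_a$ is closed, proper and jointly convex.
2. Each area has responses at some $2m_a+1$ affinely independent quotes.
3. An optimal pair exists.

**Lemma 1.** *Under Assumption 1.1, every quote has a response or a ray. Assumption 1 holds for the model (1)–(3) if the costs are finite convex functions and $X\cap\operatorname{dom}F\neq\emptyset$. If the costs are also piecewise linear-quadratic, so is each $F_a$.*

*Proof.* See Appendix A.

In particular, the feasibility condition holds if every area can meet its demand at the day-ahead flows and angles.

### D. Decentralized Iterative Mechanism for Trading Flexibility

In one *iteration*, an area may clear once and exchange one message with each neighbor. Iterations are grouped into *rounds* $q=1,2,\dots$. An area starts a round once it has its neighbors' messages from the previous one.

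Each area starts from any one response $(y,g)$ and sets its *center* to $w_a^1=y+g$. Below, $F_a^*$ is the convex conjugate.

**Algorithm 1 (round $q$).**

1. *Local offers.* By the procedure below, area $a$ finds a tolerance $\tau_a^q$ and an offer $u_a^q=(T,\phi)$, $s_a^q=(p,\sigma)$ with
$$F_a(u_a^q)+F_a^*(s_a^q)-\langle u_a^q,s_a^q\rangle+\tfrac12\|u_a^q+s_a^q-w_a^q\|^2\le\tau_a^q.\tag{5}$$
2. *Information exchange.* Neighbors exchange the four entries of their offers on each shared tie-line.
3. *Updating the tie-lines.* Separately on each tie-line, they compute
$$v^q=\Pi_X(u^q-s^q),\quad t^q=u^q-s^q-v^q,\quad r^q=u^q-v^q,\quad w^{q+1}=w^q-r^q.\tag{6}$$
4. *Posting terms of trade.* Let bars denote averages over rounds $\lfloor q/2\rfloor+1,\dots,q$. The posted flows and angles are $\bar u^q$. With $\bar t^{\,T},\bar t^{\,\phi}$ the two kinds of entries of $\bar t^{\,q}$, the posted prices are
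$$\delta^q_{a',e}=\bar p_{a,e}+\zeta_{a,e},\qquad \mu^q_e=2|\zeta_{a,e}|,\qquad \zeta_{a,e}=\bar t^{\,T}_{a,e}-\bar t^{\,T}_{a',e}+x_e\bar t^{\,\phi}_{a',e}.\tag{7}$$

Since $t^q\in N_X(v^q)$, its two angle entries on a tie-line sum to zero. Hence $\zeta_{a',e}=-\zeta_{a,e}$, and $\mu_e^q$ is well defined.

We now describe step 1 for one area, dropping the index $a$ and writing $n=2m_a$. A *bundle* is a finite record of clearings that contains at least one response. For a response $(y,g)$ put

$$h_w^{y,g}(z)=\langle y+g-w,\ z-y\rangle+\tfrac12\|z-y\|^2 .$$

Let $H_w(z)$ be the maximum of these functions over the bundle if $\langle\nu,z-y\rangle\le0$ for all recorded rays $(y,\nu)$, and $+\infty$ otherwise. The set

$$K_w(\lambda)=\{z:H_w(z)\le\lambda\}$$

is an intersection of balls and half-spaces. For an integer *level* $j$, put

$$\tau_j=4^j/128,\qquad \lambda_j=\tau_j/(21n^2),\qquad\beta=1/(20n).$$

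**Algorithm 2 (building a chart of level $j$ at $w$).** Start from a copy of a given bundle and an empty set $S$. Repeat until $|S|=n+1$:

1. Find the largest-volume ellipsoid $c+E\mathbb B$ in $K_w(\lambda_j)$, where $E\succ0$ and $\mathbb B$ is the unit ball.
2. If $S$ is empty, take $y=c$. Otherwise take $y\in c+\beta E\mathbb B$ at distance at least $\beta$ from the affine hull of $S$, in the norm $\|E^{-1}\cdot\|$. Such a point exists because that hull lies in a hyperplane.
3. Clear at $y$ and record the answer. If it is a response $g$ with $\|E(y+g-w)\|\le\lambda_j/\beta$, *accept* $y$ into $S$. Otherwise *reject* it.

The final bundle is a *chart* of level $j$ with center $w$.

The area keeps charts at several levels, so that a sudden large move of its center is inexpensive. In round 1 it builds level $0$ at $w^1$ from its initial response and sets $J_1=\bar J_1=\ell_1=0$. In round $q\ge2$, let $J_q$ be the least integer with

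$$J_q\ge J_{q-1}-1\quad\text{and}\quad2^{J_q}\ge\|w^q-w^{q-1}\|.$$

Set $\bar J_q=\max(\bar J_{q-1},J_q)+1$ and $\ell_q=\ell_{q-1}+\|w^q-w^{q-1}\|$. The area then performs three steps, in which a new chart replaces any old chart of the same level:

- (i) For $j=\bar J_{q-1}+1,\dots,\bar J_q$, build level $j$ at $w^{q-1}$ from level $j-1$.
- (ii) If $(\ell_{q-1},\ell_q]$ contains an odd multiple of $2^j$ with $J_q<j\le\bar J_q$, build level $j$ at $w^q$ from level $j$.
- (iii) Build level $J_q$ at $w^q$ from level $J_q+1$, and discard all lower levels.

The tolerance is $\tau_a^q=\tau_{J_q}$. The offer is a combination of the answers in the chart of level $J_q$, given by (13) below.

### E. Convergence

Fix an optimal pair. Let $\varrho_a$ be the inradius of the simplex of quotes in Assumption 1.2. Fix a response at each of its vertices, and let $L_a$ be the largest value of $\|y+g-w_a^1\|$ among them. Define

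$$R^2=\|w^1-u^\star-s^\star\|^2+A,\qquad \Gamma=2+\max_a\frac{1+L_a^2}{\varrho_a}.$$

The mechanism uses neither number. We first bound the cost of one chart and then analyze the rounds.

**Lemma 2.** *Under Assumption 1 the following hold, with absolute implied constants.*

*(a) The first chart takes $O(n\log(n\Gamma))$ clearings.*

*(b) From a chart of level $j$ at $w$, building a chart of level $j'$ at $w'$ takes $O(n\log n)$ clearings whenever $|j'-j|\le1$ and $\|w'-w\|\le3\cdot2^j$.*

*(c) A chart of level $j$ at $w$ yields, without further clearing, an offer satisfying (5) with center $w$ and tolerance $\tau_j$.*

*Proof.* See Appendix B.

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following properties.*

*(a) The posted terms $(\bar u^q,\delta^q,\mu^q)$ converge to a limit $(u^\infty,\delta^\infty,\mu^\infty)$.*

*(b) The limit is a Nash equilibrium with capacity prices $\mu^\infty$, and $u^\infty\in X$. The prices $\delta^\infty$ are marginal prices of the areas, and $\mu_e^\infty=0$ on uncongested tie-lines.*

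*(c) For every $q\ge1$,*

$$\operatorname{dist}(\bar u^q,X)\le\frac{4R}{q},\qquad \operatorname{gap}(\bar u^q,\delta^q,\mu^q)\le\frac{44R^2+6R\|\mu^q\|}{q}.$$

*(d) If every $F_a$ is piecewise linear-quadratic, the convergence in (a) is geometric, with constants that depend on the instance.*

*(e) For an absolute constant $C$, all areas complete round $q$ within*

$$C\,m\log(2m)\,\big(q+\log\Gamma+\log^2R\big)$$

*iterations.*

*Proof.* See Appendix C.

**Remark 1.** By (e), the rates in (c) and (d) also hold in the number of iterations. If each area starts within a bounded distance of its optimal values, then $R=O(\sqrt A)$. The root-mean-square mismatch per area is then $O(m\log(2m)/k)$ after the warm-up, however many areas there are.

## III. Theoretical Benchmarks for Efficiency and Speed

### A. Efficient Decentralized Operation

The centralized benchmark of [1] is $V^\star=\min\{F(u):u\in X\}$. Efficiency is claimed there for the chance-constrained model. Here it holds in the black-box model too.

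**Theorem 2.** *Under Assumption 1, $u^\infty$ solves the benchmark. Every $\bar u^q$ is internally feasible for all areas, and*

$$|F(\bar u^q)-V^\star|\le\frac{R^2+4R\|s^\star\|}{q}.$$

*Proof.* See Appendix C.

### B. A Limit on the Speed of Market Coupling

Consider any deterministic mechanism in which each area initially knows only its own market and the tie-line data, and messages cross one tie-line per iteration. Local computation and message length are unrestricted. The following bound adapts the standard path argument, as in [12].

**Theorem 3.** *For every $k\ge1$ there are two instances of (1)–(3), with linear costs, $A=k+2$ and $m=2$, and with specified initial responses and optimal pairs, that have the following property. If such a mechanism has each area output its $u_a$ after $k$ iterations, then on one of the instances*

$$\operatorname{dist}(u,X)\ge\frac{R}{38(k+2)}\qquad\text{or}\qquad F(u)-V^\star\ge\frac{R^2}{44(k+2)}.$$

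*Both instances have $R^2\le11A$, $\|s^\star\|\le3R$ and $\Gamma=O(A^2)$.*

*Proof.* See Appendix D.

On these instances our warm-up takes $O(\log^2 A)$ iterations. For large $k$, Theorems 1 and 2 therefore match both bounds up to constant factors.

## IV. A Three-Area Example

The iteration of [1] updates the vector $\mathbf x$ of flow adjustments, angles and marginal prices by

$$\mathbf x^k=(1-\rho_k)\mathbf x^{k-1}+\rho_k\hat{\mathbf x}^k,\tag{8}$$

where $\hat{\mathbf x}^k$ results from clearing against $\mathbf x^{k-1}$. When $T^{\rm DA}=0$, its capacity prices start at zero and stay there as long as the flows respect the capacities.

Take three single-bus areas on a path $1$–$2$–$3$, with $x_e=1$, $T_e^{\max}=10$ and $T^{\rm DA}=0$. Demand is deterministic and equals the day-ahead output of the area's one generator. An adjustment $\Delta P_a$ costs

$$20\Delta P_a+\tfrac12c_a\Delta P_a^2,\qquad(c_1,c_2,c_3)=(1,\,2,\,1/15).$$

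The limits are $|\Delta P_1|,|\Delta P_2|\le3$ and $|\Delta P_3|\le1$. Costs are strictly convex and each area is self-sufficient, so Assumption II.1 of [1] holds.

Write $\delta_a=20+\pi_a$, and let $\Omega$ be the box

$$\theta_1=0,\quad|\theta_2|\le2,\quad|\theta_3|\le3,\quad|\pi_a|\le2,\quad|\Delta T_{a,e}|\le5.$$

Its center is an equilibrium.

**Proposition 1.** *Let $\rho_k\in(0,1]$ and $\sum_k\rho_k=\infty$. For almost every starting point in $\Omega$, iteration (8) is well defined and does not converge.*

*Proof.* See Appendix E.

## V. Conclusion

Markets satisfying Assumption 1 can be coupled through their existing clearing engines, at the optimal worst-case order $1/k$, and geometrically when costs are piecewise linear-quadratic. The averaging rule of [1] has to be replaced for this to hold.

Our bounds count clearings and exchanges. They assume exact local computation, including the inscribed ellipsoids in dimension $2m_a$. The stored records grow with time, the constants are not optimized, and we report no simulations. As in [1], operators follow the protocol, and exact agreement on the tie-lines is guaranteed only in the limit. We do not claim that the factor $m\log(2m)$ is optimal.

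## Appendix A. The Proof of Lemma 1

*Answers exist.* If $\phi$ is not interior to the projection of $\operatorname{dom}F_a$ on the angles, separation gives a ray of the first kind. Suppose that it is interior. If $F_a(\cdot,\phi)-\langle p,\cdot\rangle$ has a nonzero recession direction $d$, then $(d,0)$ is a ray of the second kind, since the recession function of a closed convex function does not depend on the base point.

Otherwise the minimum is attained at some $T$. The convex function $\phi'\mapsto\inf_{T'}[F_a(T',\phi')-\langle p,T'\rangle]$ is then finite at an interior point of its domain, so it has a subgradient $\sigma$ there. The vector $(T,\sigma)$ is a response. These facts of convex analysis are in [22, §§7, 8, 23, 27].

*Assumptions 1.1 and 1.3.* In (1)–(3), the feasible pairs $(P_a,u_a)$ form a polyhedron on which $P_a$ is bounded. Hence $F_a$ is closed, proper and convex. The benchmark attains its minimum because its feasible generation vectors form a nonempty polytope.

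Write its coupling constraint as $u=v$, $v\in X$. The objective is finite and convex and all constraints are affine, so Lagrange multipliers exist. The multiplier of $u=v$ gives (4).

*Assumption 1.2.* Take a feasible point with far-end angles $\phi^0$. Raising these angles with $P_a,\theta_a$ fixed lowers all exports and preserves (2). Thus every $\phi>\phi^0$ is interior.

For fixed $\phi$, (2) and the generator and line limits bound the total export at each boundary bus from above. By (3) they bound its angle, and hence each $T_{a,e}$, from above. For $p>0$ the clearing objective is therefore coercive in $T$. The first part of the proof gives a response for all $p>0$ and $\phi>\phi^0$.

Finally, partial minimization of a convex piecewise linear-quadratic function preserves that class when the result is proper [23, Prop. 11.32]. ∎

## Appendix B. The Proof of Lemma 2

### A. Preliminaries

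We work in one area and write $F$ for $F_a$. The pairs $y=(p,\phi)$, $g=(T,\sigma)$ and $u=(T,\phi)$, $s=(p,\sigma)$ are rearrangements of each other, with

$$y+g=u+s,\qquad\langle y,g\rangle=\langle u,s\rangle.$$

Monotonicity of $\partial F$ therefore gives $\langle g-\hat g,y-\hat y\rangle\ge0$ for any two responses. Every $w$ equals $y+g$ for some response, namely the one with $u=\operatorname{prox}_F(w)$ and $s=w-u$.

The function $\Phi(y,g)=F(u)+F^*(s)$ is convex. It is at least $\langle y,g\rangle$, with equality exactly at responses. A ray $\nu$ at $y$, of either kind, satisfies

$$\Phi(y',g'+\alpha\nu)\le\Phi(y',g')+\alpha\langle y,\nu\rangle\qquad(\alpha\ge0).\tag{9}$$

Let $(\hat y,\hat g)$ be any response, recorded or not, and put $\hat G=\hat y+\hat g-w$. By (9),

$$\langle\hat y,\hat g+\nu\rangle\le\Phi(\hat y,\hat g+\nu)\le\langle\hat y,\hat g\rangle+\langle y,\nu\rangle,$$

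so no ray cuts off $\hat y$. Monotonicity gives

$$h_w^{y,g}(\hat y)\le\langle\hat G,\hat y-y\rangle-\tfrac12\|\hat y-y\|^2,\qquad\text{hence}\quad H_w(\hat y)\le\tfrac12\|\hat G\|^2.\tag{10}$$

**Lemma 3.** *Fix a bundle, centers $w,w'$ and numbers $\lambda>0$, $\lambda'\ge0$. Let $\Lambda=2+(\lambda'+\frac12\|w'-w\|^2)/\lambda$. There is $z_0\in K_w(\lambda)$ with*

$$K_{w'}(\lambda')\subseteq z_0+\Lambda\,(K_w(\lambda)-z_0).$$

*Proof.* We have

$$h_w^{y,g}(z)=\langle g,z-y\rangle+\tfrac12\|z-w\|^2-\tfrac12\|y-w\|^2.\tag{11}$$

Thus $H_w(z)+\frac12\|w\|^2$ is jointly convex in $(z,w)$. Put $\Delta=\|w'-w\|$, and define $w''$ by $w=\Lambda^{-1}w'+(1-\Lambda^{-1})w''$. Let $z_0$ be the quote of a response with $y+g=w''$. By (10),

$$H_{w''}(z_0)\le0,\qquad H_w(z_0)\le\frac{\Delta^2}{2(\Lambda-1)^2}\le\lambda.$$

For $z'\in K_{w'}(\lambda')$, joint convexity gives

$$H_w\big(\Lambda^{-1}z'+(1-\Lambda^{-1})z_0\big)\le\frac{\lambda'}{\Lambda}+\frac{\Delta^2}{2(\Lambda-1)}\le\lambda.\qquad∎$$

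For a convex body $K\subset\mathbb R^n$ with largest inscribed ellipsoid $c+E\mathbb B$, put $\operatorname{rad}K=(\det E)^{1/n}$. This quantity is monotone, translation invariant and homogeneous of degree one. We use two theorems:

- John [24]: $K\subseteq c+nE\mathbb B$.
- Khachiyan [20]: intersecting $K$ with a half-space whose boundary contains $c$ multiplies $(\operatorname{rad}K)^n$ by at most $0.85$.

### B. Rejected and Accepted Quotes

Consider a run of Algorithm 2, and write $\lambda=\lambda_j$, $\tau=\tau_j$ and $K=K_w(\lambda)$. The set $K$ is compact. It has interior points, because by (10) and Lemma 3 a dilate of it contains the simplex of Assumption 1.2.

*Each rejection multiplies $(\operatorname{rad}K)^n$ by at most $0.94$.* Let $d=y+g-w$ for a rejected response, and $d=\nu$ for a ray. In both cases the new set satisfies $\langle d,z-y\rangle\le\beta\|Ed\|$, and hence $\langle d,z-c\rangle\le2\beta\|Ed\|$.

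Shrink the new set by the factor $1/(1+2\beta)$ toward the point $c-E^2d/\|Ed\|$ of the old set $K$. The image lies in $K\cap\{\langle d,z-c\rangle\le0\}$. The multiplier is thus at most $0.85(1+2\beta)^n\le0.85e^{0.1}<0.94$.

*Properties of a finished chart.* Let $\hat y_0,\dots,\hat y_n$ be the accepted quotes, $\hat G_i=\hat y_i+\hat g_i-w$, and $\Sigma$ their convex hull. For the final bundle we claim

$$|\langle\hat G_i,z-\hat y_i\rangle|\le\tau\ \ (z\in K),\qquad H_w(\hat y_i)\le\tau,\qquad\operatorname{rad}\Sigma\ge\frac{\operatorname{rad}K}{40n^4}.\tag{12}$$

Let $K_i$ and $E_i$ be the set and matrix used to choose $\hat y_i$. By John's theorem and the acceptance test, for all $z\in K_i$,

$$|\langle\hat G_i,z-\hat y_i\rangle|\le(n+\beta)\lambda/\beta\le\tau.$$

This proves the first claim, since $K\subseteq K_i$.

For the second claim, earlier responses contribute at most $\lambda$ to $H_w(\hat y_i)$, because $\hat y_i\in K_i$. All other responses have quotes in $K_i$, so they contribute at most $\tau$ by (10). Rays do not cut off $\hat y_i$.

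For the third claim, let $E$ be the matrix of the final set $K$. John's theorem for $K_i$, after taking differences of points, gives $E\mathbb B\subseteq nE_i\mathbb B$. In the norm $\|E^{-1}\cdot\|$, each $\hat y_i$ with $i\ge1$ is therefore at distance at least $\beta/n$ from the affine hull of its predecessors. Hence

$$\operatorname{vol}\Sigma\ge(\beta/n)^n\det E/n!.$$

John's theorem also gives $\operatorname{vol}\Sigma\le(2n\operatorname{rad}\Sigma)^n$. The claim follows from $n!\le n^n$.

### C. Proof of (a) and (b)

A run has at most $n+1$ acceptances, so it suffices to count rejections.

*(a)* Initially $K$ is a ball of radius $\sqrt{2\lambda_0}\le1$. By (10), the simplex of Assumption 1.2 lies in $K_{w^1}(L_a^2/2)$ for every bundle. Lemma 3 then gives, throughout the run,

$$\operatorname{rad}K\ge\frac{\varrho_a}{2+L_a^2/(2\lambda_0)}.$$

There are therefore $O(n\log(n\Gamma))$ rejections.

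*(b)* Let $K,\Sigma,\lambda,\tau$ belong to the given chart. Put $\lambda'=\lambda_{j'}$, $\Delta=\|w'-w\|$ and

$$\Lambda=2+\frac{\lambda'+\Delta^2/2}{\lambda}=O(n^2),\qquad\Lambda'=2+\frac{2\Lambda\tau+\Delta^2/2}{\lambda'}=O(n^4).$$

Let $K'$ be the current set $K_{w'}(\lambda')$ of the new run. By Lemma 3, initially $\operatorname{rad}K'\le\Lambda\operatorname{rad}K$. Moreover, every new quote has the form $y=\Lambda z-(\Lambda-1)z_0$ with $z,z_0\in K$. By (10) and (12), every new response satisfies

$$h_w^{y,g}(\hat y_i)\le\langle\hat G_i,\hat y_i-y\rangle\le(2\Lambda-1)\tau .$$

Thus $\Sigma\subseteq K_w(2\Lambda\tau)$ for the enlarged bundle at every stage. Apply Lemma 3 to that bundle with the two centers exchanged. It gives

$$\operatorname{rad}K'\ge\frac{\operatorname{rad}\Sigma}{\Lambda'}\ge\frac{\operatorname{rad}K}{40n^4\Lambda'}.$$

The number of rejections is at most $17n\ln(40n^4\Lambda\Lambda')=O(n\log n)$.

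### D. Proof of (c)

By the first part of (12), $H_w\ge-\tau$ on $K$. Outside $K$ it is positive. Hence $\min H_w\ge-\tau$.

By (11), minimizing $H_w$ is a convex quadratic program. Let $\omega_i\ge0$, with $\sum_i\omega_i=1$, be its multipliers for the responses $(y_i,g_i)$. Let $\alpha_l\ge0$ be those for the rays $(y_l,\nu_l)$. Define

$$\tilde y=\sum_i\omega_iy_i,\qquad\tilde g=\sum_i\omega_ig_i+\sum_l\alpha_l\nu_l.\tag{13}$$

The offer $(u,s)$ is the rearrangement of $(\tilde y,\tilde g)$.

The minimizer is $w-\tilde g$. Complementary slackness, followed by convexity and (9), gives

$$\begin{aligned}
\tau\ge-\min H_w&=\sum_i\omega_i\langle y_i,g_i\rangle+\sum_l\alpha_l\langle y_l,\nu_l\rangle-\langle\tilde g,w\rangle+\tfrac12\|\tilde g\|^2+\tfrac12\sum_i\omega_i\|y_i-w\|^2\\
&\ge\Phi(\tilde y,\tilde g)-\langle\tilde g,w\rangle+\tfrac12\|\tilde g\|^2+\tfrac12\|\tilde y-w\|^2\\
&=\Phi(\tilde y,\tilde g)-\langle\tilde y,\tilde g\rangle+\tfrac12\|\tilde y+\tilde g-w\|^2 .
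\end{aligned}$$

This is (5). ∎

## Appendix C. The Proof of Theorems 1 and 2

### A. Preliminaries

*Every round is well defined.* We prove the following invariant for each area. After round $q$, every level $j\in[J_q,\bar J_q]$ has a chart with a center $w^i$, $i\le q$, such that $(\ell_i,\ell_q]$ contains no odd multiple of $2^j$. This implies

$$\|w^q-w^i\|\le\ell_q-\ell_i<2\cdot2^j.$$

The invariant holds for $q=1$. Assume it for $q-1$. The builds in (i) then meet the conditions of Lemma 2(b). They extend the invariant at time $q-1$ to all levels up to $\bar J_q$. These include every level in $(J_q,\bar J_q]$, since $J_q+1\ge J_{q-1}$.

The interval $(\ell_{q-1},\ell_q]$ contains at most one multiple of $2^{J_q}$, and a number is an odd multiple of at most one power of two. Step (ii) therefore makes at most one build. It moves a center by at most $3\cdot2^j$ and restores the invariant at time $q$ for all $j>J_q$. Step (iii) then also meets the conditions of Lemma 2(b), and establishes the invariant at level $J_q$.

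Thus round $q\ge2$ consists of at most

$$3+\max(0,\ J_q-\bar J_{q-1})\tag{14}$$

builds, each taking $O(n\log n)$ clearings.

*A descent inequality.* Put $\tau^q=\sum_a\tau_a^q$. In each area, either $J_{q+1}=J_q-1$ or $2^{J_{q+1}}<2\|r_a^q\|$. Hence

$$\tau^{q+1}\le\tfrac14\tau^q+\tfrac1{32}\|r^q\|^2.\tag{15}$$

Drop the index $q$ for a moment. Let $d=u+s-w$ and $\epsilon=F(u)+F^*(s)-\langle u,s\rangle\ge0$. By (5), $\epsilon+\frac12\|d\|^2\le\tau$.

Take any $u'\in\operatorname{dom}F$ and any $s'$, and put $w'=u'+s'$. Since $r=u-v=s+t$,

$$\tfrac12\|w-w'\|^2-\tfrac12\|w-r-w'\|^2=\langle s,u-u'\rangle+\langle t,v-u'\rangle-\langle s',r\rangle+\tfrac12\|r\|^2-\langle r,d\rangle.$$

We also have

$$\langle s,u-u'\rangle\ge F(u)-F(u')-\epsilon,\qquad \epsilon+\langle r,d\rangle\le\tfrac14\|r\|^2+2\tau.$$

Define $\mathcal E_q(w')=\frac12\|w^q-w'\|^2+4\tau^q$ and $Q_q=\frac18\|r^q\|^2+\tau^q$. With (15) we obtain

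$$\mathcal E_q(w')-\mathcal E_{q+1}(w')\ge F(u^q)-F(u')-\langle s',r^q\rangle+\langle t^q,v^q-u'\rangle+Q_q.\tag{16}$$

Let $W$ be the set of sums $u'+s'$ of optimal pairs. For such a pair, any $u$ and any $v\in X$,

$$F(u)-F(u')-\langle s',u-v\rangle\ge\langle s',v-u'\rangle\ge0.\tag{17}$$

Also $\langle t^q,v^q-u'\rangle\ge0$. Therefore

$$\mathcal E_{q+1}(w')\le\mathcal E_q(w')-Q_q\qquad(w'\in W).\tag{18}$$

For $w^\star=u^\star+s^\star$ we have $\mathcal E_1(w^\star)\le R^2/2$, so

$$\|w^q-w^\star\|\le R,\qquad\tau^q\le R^2/8,\qquad\|d^q\|\le R/2,\qquad Q_q\to0.\tag{19}$$

### B. Proof: (a) Convergence and (d) Geometric Rate

Let $u(w)=\operatorname{prox}_F(w)$ and $s(w)=w-u(w)$, and put

$$r(w)=u(w)-\Pi_X\big(u(w)-s(w)\big).$$

These maps are Lipschitz, and $r(w)=0$ exactly when $w\in W$.

The left side of (5), summed over the areas, equals

$$F(u)+F^*(s)+\tfrac12\|u-w\|^2+\tfrac12\|s-w\|^2-\tfrac12\|w\|^2 .$$

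This function is 1-strongly convex in $(u,s)$ and has minimum zero at $(u(w),s(w))$. As in [15], it follows that

$$\|u^q-u(w^q)\|^2+\|s^q-s(w^q)\|^2\le2\tau^q.\tag{20}$$

Now $2r=(u+s)-(2\Pi_X-I)(u-s)$, and $2\Pi_X-I$ is nonexpansive. By (20) and the parallelogram law, $\|r^q-r(w^q)\|\le\sqrt{2\tau^q}$. By Cauchy–Schwarz,

$$\|r(w^q)\|^2\le10\,Q_q.\tag{21}$$

By (19) and (21), the sequence $w^q$ has a cluster point $w^\infty\in W$. By (18), $\mathcal E_q(w^\infty)$ is nonincreasing. It tends to zero along a subsequence, so $w^q\to w^\infty$.

By (20), $(u^q,s^q)$ converges to the optimal pair $(u^\infty,s^\infty)=(u(w^\infty),s(w^\infty))$. Consequently $v^q\to u^\infty$ and $t^q\to-s^\infty$. The posted terms are Lipschitz functions of averages of these sequences, which proves (a).

For (d), the proximal map of a convex piecewise linear-quadratic function is piecewise affine [23, Prop. 12.30]. Hence so is $r(\cdot)$. Robinson's theorem on polyhedral maps [25] gives $\kappa_0,\epsilon_0>0$ such that

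$$\operatorname{dist}(w,W)\le\kappa_0\|r(w)\|\quad\text{whenever }\|r(w)\|\le\epsilon_0.$$

By (19), the bound holds at all iterates with $\kappa=\max(\kappa_0,R/\epsilon_0)$ in place of $\kappa_0$.

Put $Z_q=\frac12\operatorname{dist}(w^q,W)^2+4\tau^q$. By (21) and (18),

$$Z_q\le(5\kappa^2+4)Q_q,\qquad Z_{q+1}\le Z_q-Q_q.$$

Thus $Z_q$ and $Q_q$ decay geometrically. Summing the steps $r^q$ shows that $w^q$ converges geometrically. By (20) so do the offers, and hence their averages over the last half of the rounds.

### C. Proof: (b) Nash Equilibrium and (c) Rates

*Bounding the gap.* Fix $q$, omit it from the averages, and put

$$G_1=F(\bar u)+F^*(\bar s)-\langle\bar u,\bar s\rangle,\qquad G_2=\sup_{v'\in X}\langle\bar t,v'-\bar v\rangle.$$

Both are nonnegative. Let $T^v$ denote the flows in $\bar v$. The definition of $X_e$ gives

$$G_2=\sum_e\big(|\zeta_{a,e}|T_e^{\max}-\zeta_{a,e}T^v_{a,e}\big),$$

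where $a$ is either end of $e$. At the prices (7),

$$V_a(T)=F_a(T,\bar\phi_a)-\langle\bar p_a,\Delta T\rangle+\sum_e\psi_{a,e}(T_e),\qquad\psi_{a,e}(T_e)=2\max\{0,\zeta_{a,e}(T^{\rm DA}_{a,e}-T_e)\}.$$

By Fenchel's inequality, deviations lower the first two terms by at most $G_1$ in total. Each $\psi_{a,e}$ is nonnegative and $\mu_e$-Lipschitz. Since $|T^{\rm DA}_{a,e}|\le T_e^{\max}$, its value at $T^v_{a,e}$ is at most twice the corresponding term of $G_2$. Summing over both ends of every tie-line,

$$\operatorname{gap}\le G_1+4G_2+\sqrt2\,\|\mu\|\,\|\bar u-\bar v\|.\tag{22}$$

*(b)* The same computation applies to $(u^\infty,s^\infty,u^\infty,-s^\infty)$ in place of $(\bar u,\bar s,\bar v,\bar t)$. By (4), the right side of (22) is then zero. Since $u^\infty\in X$, the limit is a Nash equilibrium.

Also, $G_2=0$ forces $\mu^\infty_e=0$ on uncongested tie-lines. Finally, (7) becomes $\delta^\infty_{a',e}=p^\infty_{a',e}-x_e\sigma^\infty_{a',e}$, a marginal price of area $a'$.

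*(c)* The averaging window starts at round $i=\lfloor q/2\rfloor+1$ and has length $N\ge q/2$. By (6) and (19),

$$\|\bar u-\bar v\|=\|\bar r\|=\|w^i-w^{q+1}\|/N\le2R/N\le4R/q.\tag{23}$$

This proves the first bound, as $\bar v\in X$.

Next, average (16) over the window with $s'=0$. Use the convexity of $F$, and the inequality $\langle t^l,v^l\rangle\ge\langle t^l,v'\rangle$ for $v'\in X$ in each round $l$. With $\hat w=(w^i+w^{q+1})/2$ this gives

$$F(\bar u)-F(u')+\langle\bar t,v'-u'\rangle\le\langle\bar r,\hat w-u'\rangle+4\tau^i/N.$$

Since $\bar r=\bar u-\bar v=\bar s+\bar t$, it can be rewritten as

$$F(\bar u)-F(u')-\langle\bar s,\bar u-u'\rangle+\langle\bar t,v'-\bar v\rangle\le\langle\bar r,\hat w-\bar v-\bar s\rangle+4\tau^i/N.$$

In each round $v^l+s^l=w^{l+1}+d^l$, so (19) gives $\|\hat w-\bar v-\bar s\|\le5R/2$. Taking suprema over $u'$ and $v'$,

$$G_1+G_2\le\frac{11R^2}{2N}\le\frac{11R^2}{q}.$$

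Substituting this and (23) in (22) proves (c).

### D. Proof: (e) Number of Iterations

By (19), $J_q\le2+\log_2R$ in every area. Also $\bar J_{q-1}\ge q-2$. By (14), every area makes at most $3+\max(0,4+\log_2R-q)$ builds in round $q\ge2$. The second terms sum over all rounds to $O(\log^2R)$, as $R\ge\sqrt2$.

Once all areas have finished one round, they finish the next in at most one more iteration than the largest number of clearings needed by any of them. Summing over the rounds and using Lemma 2 proves (e).

### E. Proof of Theorem 2

The limit solves the benchmark because it belongs to an optimal pair. By (5) and convexity, $F(\bar u^q)$ is finite.

Average (16) over the window with $(u',s')=(u^\star,s^\star)$, and use (17) for the lower bound:

$$0\le F(\bar u)-V^\star-\langle s^\star,\bar r\rangle\le\frac{R^2}{2N}\le\frac{R^2}{q}.$$

The result follows from (23). ∎

## Appendix D. The Proof of Theorem 3

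Place $A=k+2$ single-bus areas on a path, with $x_e=1/A$, $T_e^{\max}=2$, $T^{\rm DA}=0$ and deterministic demand.

- Area 1 has no demand, and a generator with range $[0,1]$ and unit cost $c\in\{1,3\}$.
- Area $A$ has demand 1, and a generator with range $[0,1]$ and unit cost 2.
- The other areas have neither demand nor generation.

For $c=1$ it is optimal to send one unit along the path, and $V^\star=1$. For $c=3$ it is optimal not to trade, and $V^\star=2$. In both cases the angles lie in $[-1,0]$, and $p=2$, $\sigma=0$ completes an optimal pair.

All initial quotes are $p=1$, $\phi=0$. In both instances, valid responses have $\sigma=0$, with $T=-1$ in area $A$ and $T=0$ elsewhere. Each of the $2(A-1)$ tie-line ends contributes at most 5 to $\|w^1-w^\star\|^2$. Hence $R^2\le11A$ and $\|s^\star\|^2\le8A\le9R^2$. Raising one coordinate of an initial quote by 1 gives a response of norm $O(A)$, so $\Gamma=O(A^2)$.

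Area $A$ is $k+1$ tie-lines away from area 1. It therefore outputs the same import $b$ in both instances. We may assume that $F(u)$ is finite in both. Put

$$\gamma=\sum_e|T_{a,e}+T_{a',e}|\le\sqrt{2A}\,\operatorname{dist}(u,X).$$

If $\gamma>1/8$ in either instance, then $\operatorname{dist}(u,X)\ge1/(8\sqrt{2A})\ge R/(38A)$ there.

Otherwise, since intermediate areas have nonpositive net exports, area 1 exports at least $b-1/8$. Hence $F(u)\ge c(b-1/8)+2(1-b)$. The excess cost is at least $7/8-b$ for $c=1$ and at least $b-3/8$ for $c=3$. One of these is at least $1/4\ge R^2/(44A)$. ∎

## Appendix E. The Proof of Proposition 1

Put $\omega=(\pi_1+\pi_3)/2$, and let $\operatorname{sat}$ denote projection on $[-1,1]$. Marginal costs are positive, so the balance constraints bind. The three clearings therefore have

$$\Delta P_1=-\theta_2,\qquad\Delta P_2=2\hat\theta_2-\theta_3,\qquad\Delta P_3=\hat\theta_3-\theta_2.$$

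On $\Omega$, with $\mu=0$, their optimality conditions give the unique results

$$\hat\pi_1=-\theta_2,\quad\hat\pi_2=\omega,\quad\hat\pi_3=\pi_2,\quad\hat\theta_2=\frac{\theta_3}2+\frac\omega4,\quad\hat\theta_3=\theta_2+\operatorname{sat}(15\pi_2).$$

These values and the resulting flows lie in $\Omega$. Thus $\Omega$ is invariant and $\mu$ stays zero.

The vector $\xi=(\theta_2,\theta_3,\pi_2,\omega)$ follows $\xi^k=(1-\rho_k)\xi^{k-1}+\rho_k\Psi(\xi^{k-1})$, where

$$\Psi(\xi)=\Big(\frac{\theta_3}2+\frac\omega4,\ \ \theta_2+\operatorname{sat}(15\pi_2),\ \ \omega,\ \ \frac{\pi_2-\theta_2}2\Big).$$

A fixed point has $\omega=\pi_2=-\theta_2$ and $\operatorname{sat}(15\pi_2)=-\frac32\pi_2$, so it is zero.

On an affine piece of $\Psi$, let $b\in\{0,15\}$ be the slope of the saturated term. Elimination shows that the eigenvalues of the Jacobian are the roots of

$$(2z^2-1)^2+\tfrac12z^2+b=0.$$

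None is real. Every affine piece of every update map is therefore invertible, and preimages of null sets are null.

For $b=15$ the equation is $4z^4-\frac72z^2+16=0$. It gives $|z^2|=2$ and $\operatorname{Re}z^2=7/16$, so $(\operatorname{Re}z)^2=39/32$. The Jacobian at zero thus has an eigenvalue $z$ with $\operatorname{Re}z>1$. Let $l\ne0$ be a corresponding left eigenvector.

Suppose that $\xi^k$ converges. Since $\Psi$ is continuous and $\sum_k\rho_k=\infty$, the limit is a fixed point, hence zero. For all large $k$ we then have

$$|l\xi^k|=|1+\rho_k(z-1)|\,|l\xi^{k-1}|\ge|l\xi^{k-1}|.$$

This forces $l\xi^k=0$ for some $k$. So $\xi^0$ lies in a countable union of preimages of a proper subspace of $\mathbb R^4$, which is a null set. As $\xi^0$ is a full-rank linear function of the starting point, the starting points that lead to convergence are null in $\Omega$. ∎
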